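# Exact Conditions on the Value of a Set-Valued Mapping for the Existence and Calculus of Weak Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** A weak subgradient in the sense of Chen and Jahn has to serve all points of the value $F(x_0)$ at once. We determine the values for which this is always possible. Let the image space be locally convex, be ordered by a solid cone $C$, and contain no copy of $\ell_\infty$. Let $A$ be a nonempty set without strictly comparable points such that $A+C$ is convex. Consider, on all domain spaces, the $C$-convex mappings with $F(x_0)=A$ whose epigraph has an interior point above $x_0$. We prove that all of them have a weak subgradient at $x_0$ if and only if $A$ is covered by finitely many supporting hyperplanes with linearly independent positive normals. For Banach spaces with a normal cone, the restriction concerning $\ell_\infty$ is necessary. In the setting of the main theorem, we also characterize the values for which the sum rule and the linear chain rule hold.

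**Keywords** Weak subgradient · Set-valued mapping · Existence · Sum rule · Chain rule

## 1 Introduction

Subgradients link convexity to multiplier rules and duality [1]. For mappings into an ordered vector space, one may either impose the subgradient inequality or merely forbid its strict reverse. The first choice gives strong subgradients. The scope of the extension theorem behind them is known: by Bonnice and Silverman [2] and To [3], it holds exactly for range spaces with the least upper bound property. The second choice gives weak subgradients. Chen and Craven [4] studied them for vector functions, and Yang [5] and Peng et al. [6] for set-valued mappings.

Chen and Jahn [7] introduced the notion considered here, in which one operator serves every point of $F(x_0)$. When $F(x_0)$ is an efficient frontier, such an operator plays the role of a single multiplier for the whole frontier. Existence theorems were proved in [7], by Li and Guo [8] with the aid of an extension theorem of Zălinescu [9], and by Hernández and Rodríguez-Marín [10]. Long, Peng and Li [11] replaced the convexity of $F$ by that of a contingent derivative, and dispensed with the convexity of $F(x_0)-C$. They also asked for rules for sums and compositions. The classical sum rules [12, 13] concern subgradients at one point of the graph.

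The hypotheses of both [8] and [11] force $F(x_0)$ into a single hyperplane (Remark 3.1). This leaves a basic question, which to our knowledge has not been answered: for which values does the existence theorem hold?

We answer it for image spaces that do not contain $\ell_\infty$. Consider cone-convex mappings on arbitrary domain spaces, under the usual interiority condition on the epigraph. The existence theorem holds at a value exactly when that value is covered by finitely many supporting hyperplanes with linearly independent positive normals (Theorem 3.1). If the image space is finite-dimensional, the criterion is already necessary on each fixed domain of sufficiently large dimension (Theorem 3.2). It fails in every Banach space that contains $\ell_\infty$ and has a normal solid cone (Theorem 3.3).

In the setting of Theorem 3.1, we then give necessary and sufficient conditions on the values for the linear chain rule and the sum rule (Theorems 4.1 and 4.2). Finally, for optimal value mappings with minorized values in a normally ordered Banach space, we show that weak subgradients exist throughout a convex domain only when the frontier moves by translation (Theorem 4.3).

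Sufficiency of our conditions is elementary, and the substance lies in their necessity. Testing an extension property on $\ell_\infty(\Omega)$ is an idea from the theory of injective spaces [14, 15]. We combine it with theorems of Rosenthal [16] and Grothendieck [17] and with a measure version of the Cauchy–Binet formula.

## 2 Preliminaries

All spaces are real, Hausdorff and locally convex. We write $L(X,Y)$ for the continuous linear operators and $X^*$ for the dual, and we denote compositions of linear maps by juxtaposition. The space $Y$ is ordered by a proper, closed, convex and pointed cone $C$ with nonempty interior. Fix $e\in\operatorname{int}C$ and put
$$B:=\{b\in Y^*: b\ge 0\text{ on }C,\ b(e)=1\}.$$
Each $b\in B$ is positive on $\operatorname{int}C$ and satisfies $|b|\le1$ on the neighborhood $(e-C)\cap(C-e)$ of the origin.

We say that $Y$ *contains* $\ell_\infty$ if one of its subspaces is linearly homeomorphic to $\ell_\infty$. Separable Banach spaces and reflexive Banach spaces do not. In a Banach space, $C$ is *normal* if there is $\kappa$ such that $\|y\|\le\kappa\|y'\|$ whenever $y,\,y'-y\in C$.

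For $F:X\rightrightarrows Y$, possibly with empty values, let $\operatorname{Gr}F$ be the graph and $\operatorname{epi}F:=\{(x,y):y\in F(x)+C\}$. The contingent derivative $DF(x_0,y_0)$ is the mapping whose graph is the contingent cone to $\operatorname{Gr}F$ at $(x_0,y_0)$. For $b\in B$ put
$$F_b(x):=\inf\{b(y):y\in F(x)\}.$$
The symbol $\partial$ denotes the subdifferential of convex analysis, which is empty where the function is not finite.

**Definition 2.1** The mapping $F$ is *$C$-convex* if $\operatorname{epi}F$ is convex. It is *regular at $x_0$* if it is $C$-convex and $(x_0,\bar y)\in\operatorname{int}(\operatorname{epi}F)$ for some $\bar y$. It is *Lipschitz* if there is a continuous seminorm $q$ such that
$$F(x)+q(x-x')e\subset F(x')+C,\qquad\forall x,x'\in X.$$

A $C$-convex Lipschitz mapping with one nonempty value is regular at every point.

**Definition 2.2** For a nonempty set $A\subset Y$ and $a\in A$, put
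$$h(b):=\inf_A b,\qquad H(A):=\{b\in B:h(b)>-\infty\},\qquad N(a):=\{b\in B:b(a)=h(b)\}.$$
A *cover* of $A$ is a finite subset of $\bigcup_{a\in A}N(a)$ that meets every $N(a)$. We call $A$ a *front* if $A+C$ is convex and $A\cap(A-\operatorname{int}C)=\emptyset$.

Thus $I$ is a cover when the supporting hyperplanes $\{b=h(b)\}$, $b\in I$, cover $A$. Any finite set that meets every $N(a)$ contains a cover.

**Definition 2.3** An *envelope* of $A$ is a convex set $D\supset A+C$ disjoint from $A-\operatorname{int}C$. A functional $b\in H(A)$ is *tight* for $D$ if $\inf_D b=h(b)$.

If $A$ is a front, then $A+C$ is an envelope of $A$.

**Lemma 2.1** *Let $D$ be an envelope of $A$, and let $A'\subset A$ be nonempty with $A'-C$ convex. Then some functional tight for $D$ belongs to $N(a)$ for all $a\in A'$. In particular, every $N(a)$ contains a tight functional.*

*Proof* The open convex set $A'-\operatorname{int}C$ misses $D$. Hence there is $b\ne0$ with $b(d)\ge b(a-c)$ for $d\in D$, $a\in A'$ and $c\in\operatorname{int}C$. It follows that $b\ge0$ on $C$, so we may assume $b\in B$. Then $\inf_Db\ge b(a)\ge h(b)\ge\inf_Db$ for $a\in A'$. □

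If $F$ is regular at $x_0$ and $b\in H(F(x_0))$, then the convex function $F_b$ is finite at $x_0$ and bounded above near $x_0$. It is therefore proper and continuous at $x_0$, and the following standard result applies.

**Lemma 2.2** [18] *Let $g,g'$ be proper convex functions on $X$, finite and continuous at $x_0$. Then $\partial g(x_0)\ne\emptyset$ and $\partial(g+g')(x_0)=\partial g(x_0)+\partial g'(x_0)$. If $\Lambda\in L(Z,X)$ and $\Lambda z_0=x_0$, then $\partial(g\circ\Lambda)(z_0)=\{x^*\Lambda:x^*\in\partial g(x_0)\}$.*

We identify $\ell_\infty(\Omega)$ with the continuous functions on the Stone–Čech compactification $\beta\Omega$, and its dual with the Radon measures on $\beta\Omega$. Bars denote closures in $\beta\Omega$. Recall that $\overline{\Omega_1\cap\Omega_2}=\overline{\Omega_1}\cap\overline{\Omega_2}$ for $\Omega_1,\Omega_2\subset\Omega$.

**Lemma 2.3** ([16, 17]; see [19, Chaps. I and VI])

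(a) *A bounded operator from $\ell_\infty(\Omega)$ to a Banach space is either weakly compact or an isomorphism on a subspace isomorphic to $\ell_\infty$.*

(b) *The square of a weakly compact operator on $\ell_\infty(\Omega)$ is compact.*

(c) *If $(\nu_n)$ is a bounded sequence of finitely additive measures on the subsets of $\mathbb N$ and $\varepsilon>0$, then there is an infinite $M\subset\mathbb N$ with $|\nu_n|(M\setminus\{n\})<\varepsilon$ for all $n\in M$.*

## 3 Existence of Weak Subgradients

We first give a sufficient condition, and then prove that it cannot be weakened.

**Definition 3.1** [7] Let $F(x_0)\neq\emptyset$. An operator $T\in L(X,Y)$ is a *weak subgradient* of $F$ at $x_0$ if
$$y-a-T(x-x_0)\notin-\operatorname{int}C,\qquad\forall (x,y)\in\operatorname{Gr}F,\ \forall a\in F(x_0).$$
These operators form the *weak subdifferential* $\partial^wF(x_0)$.

Taking $x=x_0$ shows that a $C$-convex mapping can have a weak subgradient only where its value is a front.

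**Lemma 3.1** *Let $A=F(x_0)\ne\emptyset$ and $T\in L(X,Y)$.*

(a) *If every $N(a)$ contains some $b$ with $bT\in\partial F_b(x_0)$, then $T\in\partial^wF(x_0)$.*

(b) *If $F$ is $C$-convex and $T\in\partial^wF(x_0)$, then*
$$D_T:=\{y-T(x-x_0):(x,y)\in\operatorname{epi}F\}$$
*is an envelope of $A$. Its tight functionals are the $b\in B$ with $bT\in\partial F_b(x_0)$, and every $N(a)$ contains one of them.*

*Proof* In (a), we have $b(y-a-T(x-x_0))\ge0$ on $\operatorname{Gr}F$, whereas $b<0$ on $-\operatorname{int}C$. In (b), $D_T$ is convex and contains $A+C$. It misses $A-\operatorname{int}C$ because $C+\operatorname{int}C=\operatorname{int}C$. The description of tightness restates the subgradient inequality, and the last assertion is Lemma 2.1. □

If $I\subset B$ is finite and linearly independent, there are vectors $y_b$, $b\in I$, biorthogonal to $I$. For any $x_b^*\in X^*$, the operator
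$$T:=\sum_{b\in I}x_b^*(\cdot)\,y_b\quad\text{satisfies}\quad bT=x_b^*,\quad\forall b\in I.\tag{1}$$
Together with Lemma 3.1(a), this proves the next statement. It involves no convexity or semicontinuity of $F$.

**Proposition 3.1** *Suppose that $F(x_0)$ has a linearly independent cover $I$ and that $\partial F_b(x_0)\ne\emptyset$ for all $b\in I$. Then $F$ has a weak subgradient at $x_0$ of rank at most $|I|$.*

**Corollary 3.1** *Let $b_1,\dots,b_k\in B$ be linearly independent, let $y_1,\dots,y_k\in F(x_0)$, and put $G_i:=DF(x_0,y_i)$. Assume that*

(i) *each $a\in F(x_0)$ satisfies $b_i(a)=b_i(y_i)$ for some $i$;*

(ii) *each $G_i$ is regular at $0$, and $b_i\ge0$ on $G_i(0)$;*

(iii) *$F(x)-y_i\subset G_i(x-x_0)+C$ for all $x$ and $i$.*

*Then $\partial^wF(x_0)\neq\emptyset$.*

*Proof* Since $0\in G_i(0)$, the function $(G_i)_{b_i}$ vanishes at $0$. By Lemma 2.2 it has a subgradient $x_i^*$ there. By (iii), $b_i(y-y_i)\ge x_i^*(x-x_0)$ on $\operatorname{Gr}F$. Hence $b_i\in N(y_i)$ and $x_i^*\in\partial F_{b_i}(x_0)$. By (i), the $b_i$ form a cover, and Proposition 3.1 applies. □

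*Remark 3.1* Put $A=F(x_0)$. In [8, Theorem 3.2], $A$ is a front and $A-C$ is convex, so Lemma 2.1 gives a $b\in B$ that is constant on $A$. The hypotheses of [11, Theorems 3.1 and 3.2] place $A-A$ in the convex set $DF(x_0,y_0)(0)+C$, which misses $-\operatorname{int}C$. Separation again gives such a $b$. These theorems therefore concern covers with one element.

Our main result shows that the condition on the value in Proposition 3.1 is exact.

**Theorem 3.1** *Suppose that $Y$ does not contain $\ell_\infty$, and let $A\subset Y$ be a front. The following are equivalent.*

(i) *$A$ has a linearly independent cover.*

(ii) *For every $X$, every $F:X\rightrightarrows Y$ that is regular at $x_0$ with $F(x_0)=A$ has a weak subgradient of finite rank at $x_0$.*

(iii) *For every Banach space $X$, every $C$-convex Lipschitz mapping $F:X\rightrightarrows Y$ with $F(0)=A$ has a weak subgradient at $0$.*

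The proof needs two lemmas. Given a nonempty family $(b_\omega)_{\omega\in\Omega}$ in $B$, repetitions allowed, define $J\in L(Y,\ell_\infty(\Omega))$ by $(Jy)(\omega):=b_\omega(y)$. For $p\in\beta\Omega$ put $b_p(y):=(Jy)(p)$. Then $b_p\in B$, and $b_p(y)$ is continuous in $p$.

**Lemma 3.2** *Suppose that $Y$ does not contain $\ell_\infty$, and let $T\in L(\ell_\infty(\Omega),Y)$. There is a finite set $P\subset\beta\Omega$ such that the family $(b_p)_{p\in P}$ is linearly independent and $P$ meets the support of every nonzero measure $\mu$ with $\mu JT=\mu$.*

*Proof* (I) We show that $V:=\{\mu:\mu JT=\mu\}$ is finite-dimensional.

Put $U:=JT$. If $U$ were not weakly compact, it would be an isomorphism on a subspace $E$ isomorphic to $\ell_\infty$, by Lemma 2.3(a). Then $T|_E$ would have the continuous inverse $(U|_E)^{-1}J$ on $T(E)$, and $Y$ would contain $\ell_\infty$. So $U$ is weakly compact and $U^2$ is compact. The adjoint of $U^2$ is compact and is the identity on $V$. Hence $k:=\dim V<\infty$. If $k=0$, take $P=\emptyset$.

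(II) We choose the points.

Let $\mu_1,\dots,\mu_k$ be a basis of $V$, and choose $x_j\in\ell_\infty(\Omega)$ with $\mu_i(x_j)=\delta_{ij}$. The vectors $y_j:=Tx_j$ satisfy $\mu_i(Jy_j)=\delta_{ij}$. On $(\beta\Omega)^k$ consider the Radon measure and the continuous function
$$\nu:=\sum_{\sigma}\operatorname{sgn}(\sigma)\,\mu_{\sigma(1)}\otimes\dots\otimes\mu_{\sigma(k)},\qquad \Delta(p_1,\dots,p_k):=\det\big(b_{p_l}(y_j)\big)_{j,l},$$
where $\sigma$ runs over all permutations. For $u_1,\dots,u_k\in\ell_\infty(\Omega)$,
$$\nu(u_1\otimes\dots\otimes u_k)=\det\big(\mu_i(u_l)\big)_{i,l}.\tag{2}$$
Expanding $\Delta$ and using (2) gives $\nu(\Delta)=k!\neq0$. So $\Delta\ne0$ at some point $(p_1,\dots,p_k)\in\operatorname{supp}\nu$. The functionals $b_{p_1},\dots,b_{p_k}$ are then linearly independent. Put $P:=\{p_1,\dots,p_k\}$.

(III) We show that $P$ meets the supports.

Let $0\neq\mu\in V$, and complete $\mu$ to a basis of $V$. Elementary tensors span a dense subspace of the continuous functions on $(\beta\Omega)^k$. So by (2), the measure built from the new basis is a nonzero multiple of $\nu$. Each of its terms has $\mu$ as a factor. It is therefore carried by the closed set of $k$-tuples having a coordinate in $\operatorname{supp}\mu$. That set contains $(p_1,\dots,p_k)$. □

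Next we construct the mappings used for testing. Let $A$ be a front, and let $\Omega'\subset\Omega$ satisfy $\{b_\omega:\omega\in\Omega'\}=H(A)$. This set is nonempty by Lemma 2.1. For $x\in\ell_\infty(\Omega)$ and $y\in Y$ put
$$\rho(x,y):=\inf_{\omega\in\Omega'}\big(b_\omega(y)-h(b_\omega)-x(\omega)\big).$$
The *test mapping* of $(A,\Omega')$ is
$$\Phi(0):=A,\qquad\Phi(x):=\{y:\rho(x,y)>0\}\quad(x\ne0).$$
For $a\in A$ and $\varepsilon>0$ define
$$\Omega(a,\varepsilon):=\{\omega\in\Omega':b_\omega(a)<h(b_\omega)+\varepsilon\},\qquad\Sigma_a:=\bigcap_{\varepsilon>0}\overline{\Omega(a,\varepsilon)}.$$

**Lemma 3.3**

(a) *$\Phi$ is $C$-convex and Lipschitz, and $\rho\ge0$ on $\operatorname{Gr}\Phi$.*

(b) *If $p\in\Sigma_a$, then $b_p\in N(a)$.*

(c) *If $b\in N(a)$ and $\mu\in\partial\Phi_b(0)$, then $\mu J=b$ and $\operatorname{supp}\mu\subset\Sigma_a$.*

(d) *If $T\in\partial^w\Phi(0)$, then for each $a\in A$ there is a nonzero measure $\mu_a$ with $\mu_aJT=\mu_a$ and $\operatorname{supp}\mu_a\subset\Sigma_a$.*

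*Proof* (a) The function $\rho$ is finite, since $\rho(x,y)\ge-\|J(y-a)\|-\|x\|$ for any $a\in A$. It is concave, nondecreasing in $y$ and $1$-Lipschitz in $x$. Moreover, $\rho(x,y+te)=\rho(x,y)+t$, and $\rho(0,\cdot)\ge0$ on $A+C$.

If $y\notin A+C$, separation from this solid convex set gives $b\in B$ with $b(y)\le h(b)$. Hence $\rho(0,y)\le0$. Consequently,
$$\operatorname{epi}\Phi=\{\rho>0\}\cup\big(\{0\}\times(A+C)\big).\tag{3}$$
Both sets on the right are convex, and $\rho\ge0$ on the second. By concavity of $\rho$, their union is convex. If $y\in\Phi(x)$ and $x'\ne x$, then $\rho(x',y+2\|x-x'\|e)>0$. By (3), $\Phi$ is Lipschitz.

(b) For $a'\in A$ and $\omega\in\Omega(a,\varepsilon)$ we have $b_\omega(a'-a)>-\varepsilon$. Hence $b_p(a'-a)\ge-\varepsilon$ for every $\varepsilon>0$.

(c) If $\rho(x,y)\ge0$, then $(x,y+te)\in\operatorname{epi}\Phi$ for all $t>0$, by (3). Letting $t\downarrow0$ in the subgradient inequality gives
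$$\rho(x,y)\ge0\ \Longrightarrow\ b(y-a)\ge\mu(x).\tag{4}$$
For $v\in Y$ we have $\rho(Jv,a+v)=\rho(0,a)\ge0$. Thus $b(v)\ge\mu(Jv)$ for all $v$, and so $b=\mu J$.

If $x$ vanishes on $\Omega(a,\varepsilon)$ and $\|x\|\le\varepsilon$, then $\rho(\pm x,a)\ge0$, and (4) gives $\mu(x)=0$. Hence $\operatorname{supp}\mu\subset\overline{\Omega(a,\varepsilon)}$ for every $\varepsilon>0$.

(d) Lemma 3.1(b) gives $b\in N(a)$ with $\mu_a:=bT\in\partial\Phi_b(0)$. By (c), $\operatorname{supp}\mu_a\subset\Sigma_a$ and $\mu_aJ=b\ne0$. Therefore $\mu_a\neq0$ and $\mu_aJT=bT=\mu_a$. □

*Proof of Theorem 3.1* Lemma 2.2 and Proposition 3.1 give (i)⇒(ii), and (ii)⇒(iii) is immediate.

Assume (iii). Take $\Omega=\Omega'=H(A)$ and $b_\omega=\omega$. By Lemma 3.3(a), the test mapping has a weak subgradient $T$ at $0$. Let $P$ be given by Lemma 3.2. By Lemma 3.3(d), $P$ meets every $\Sigma_a$. By Lemma 3.3(b), the linearly independent set $\{b_p:p\in P\}$ meets every $N(a)$. It therefore contains a cover. □

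*Remark 3.2* By Proposition 3.1, condition (i) is also necessary and sufficient for a larger class. This class consists of all mappings with $F(x_0)=A$, convex or not, whose scalarizations $F_b$, $b\in H(A)$, have subgradients at $x_0$.

*Example 3.1* Let $X=Y=\mathbb R^m$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $F(x)=x+\operatorname{bd}C$. The coordinate functionals form a linearly independent cover of $F(0)$, and each of them is the only element of some $N(a)$. By Lemma 3.1, the identity is the only weak subgradient at $0$. So the rank bound in Proposition 3.1 is attained.

*Example 3.2* Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. For $|x|<1$ put $s=1+x$, and let $F(x)$ be the broken line through
$$(-2,4),\quad(-s,2s),\quad(2s,-s),\quad(4,-2).$$
Let $F(x)=\emptyset$ otherwise. For $|x|<1$, the set $F(x)+C$ is described by
$$y_1,y_2\ge-2,\qquad2y_1+y_2\ge0,\qquad y_1+2y_2\ge0,\qquad y_1+y_2\ge1+x.$$
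Thus $F$ is regular and Hausdorff continuous at $0$, and $F(0)$ is a compact front. Apply Lemma 3.1(b) at the midpoints of its three segments. A weak subgradient $t\in\mathbb R^2$ at $0$ would satisfy $2t_1+t_2=0$, $t_1+2t_2=0$ and $t_1+t_2=1$, which is impossible.

When $Y$ is finite-dimensional, the large domain space used above can be avoided.

**Theorem 3.2** *For each $m$ there is an integer $n(m)$ with the following property. Let $\dim Y=m$, and let $A$ be a front without a linearly independent cover. Then on every $X$ with $\dim X\ge n(m)$ there is a $C$-convex Lipschitz mapping $F$ with $F(0)=A$ and $\partial^wF(0)=\emptyset$.*

*Proof* (I) We find $A_0\subset A$, of cardinality bounded in terms of $m$, with the following property: if a set of at most $m$ points of $B$ meets $N(a)$ for all $a\in A_0$, then it meets every $N(a)$.

Build a tree of $m$-tuples of subsets of $B$, with root $(B,\dots,B)$. At a node $(Q_1,\dots,Q_m)$, choose if possible an $a\in A$ such that $N(a)$ contains none of the $Q_i$. Attach $m$ children, the $i$th obtained by replacing $Q_i$ by $Q_i\cap N(a)$. If there is no such $a$, the node is a leaf.

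Once $Q_i\subset N(a')$ for some $a'$, we have $Q_i\cap N(a)=\{b\in Q_i:b(a-a')=0\}$. So every change of $Q_i$ after the first lowers $\dim\operatorname{span}Q_i$. A node with an empty entry is a leaf. Hence the depth is at most $m(m+1)$.

Let $A_0$ consist of the chosen points. It is nonempty, since otherwise any point of $B$ would be a cover. If $\{b_1,\dots,b_m\}$ meets $N(a)$ for all $a\in A_0$, we can descend from the root to a leaf while keeping $b_i\in Q_i$ for all $i$. At the leaf, every $N(a)$ contains some $Q_i$, and hence some $b_i$.

(II) We choose continuous coordinates on $B$.

Let $\mathcal Q$ consist of $B$ and all nonempty intersections of sets $N(a)$ with $a\in A_0$. This is a finite family of compact sets. In each $Q\in\mathcal Q$ choose a basis of $\operatorname{span}Q$, and let $\Gamma$ be the union of these bases. Then $|\Gamma|\le m2^{|A_0|}$, which is bounded by a number $n(m)$.

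For $b\in B$, let $Q(b)$ be the smallest member of $\mathcal Q$ containing $b$, and put
$$\Xi(b):=\Big\{z\in\mathbb R^\Gamma:\ \sum_{\gamma\in\Gamma} z_\gamma\gamma=b,\ \ z_\gamma=0\text{ for }\gamma\notin Q(b)\Big\}.$$
These sets are nonempty, closed and convex.

To see that $\Xi$ is lower semicontinuous, let $b_j\to b$ and $z\in\Xi(b)$. Since $\mathcal Q$ is a finite family of closed sets, $Q(b)\subset Q(b_j)$ for large $j$. Expand $b_j-b$ in the basis chosen for $Q(b_j)$. Only finitely many bases occur, so the coefficient vectors $z^j$ tend to $0$. Also $z+z^j\in\Xi(b_j)$.

By Michael's theorem [20], a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Let $\xi:B\to\mathbb R^\Gamma$ be such a selection of $\Xi$.

(III) We construct the mapping.

Let $\Phi$ be the test mapping with $\Omega=\Omega'=H(A)$ and $b_\omega=\omega$. Define $\Lambda:\mathbb R^\Gamma\to\ell_\infty(\Omega)$ by $(\Lambda u)(b):=\sum_\gamma\xi_\gamma(b)u_\gamma$. The mapping $G:=\Phi\circ\Lambda$ is $C$-convex and Lipschitz, and $G(0)=A$.

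Suppose that $T\in\partial^wG(0)$, and fix $a\in A_0$. Lemmas 3.1(b) and 2.2 give $b\in N(a)$ and $\mu\in\partial\Phi_b(0)$ with $\nu:=bT=\mu\Lambda$. By continuity of $\xi$, the coordinates of $\nu$ are
$$\nu_\gamma=\int\xi_\gamma(b_p)\,d\mu(p).$$
By Lemma 3.3, $b_p\in N(a)$ on $\operatorname{supp}\mu$. Hence $\nu_\gamma=0$ for $\gamma\notin N(a)$. Furthermore,
$$\sum_\gamma\nu_\gamma\gamma=\int b_p\,d\mu(p)=\mu J=b.$$
If $J_\Gamma y:=(\gamma(y))_{\gamma\in\Gamma}$, this says that $\nu J_\Gamma=b$. So $\nu\ne0$ and $\nu J_\Gamma T=\nu$.

Apply Lemma 3.2 to the family $\Gamma$. It gives a linearly independent subset of $\Gamma$ that meets $N(a)$ for all $a\in A_0$. This subset has at most $m$ elements, so by (I) it contains a cover of $A$. This contradiction proves that $\partial^wG(0)=\emptyset$.

Finally, if $\dim X\ge n(m)$, choose a continuous linear surjection $\pi:X\to\mathbb R^\Gamma$ and put $F:=G\circ\pi$. A weak subgradient of $F$ at $0$, composed with a linear right inverse of $\pi$, would belong to $\partial^wG(0)$. □

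The next result shows that the hypothesis on $Y$ in Theorem 3.1 is needed.

**Theorem 3.3** *Let $Y$ be a Banach space containing $\ell_\infty$, and let $C$ be normal. Then there is a front $A$ with no cover at all such that every mapping regular at $x_0$ with $F(x_0)=A$ has a weak subgradient at $x_0$.*

*Proof* Let $W:\ell_\infty\to Y$ be an isomorphic embedding, and let $\delta_n$ be the unit vectors. If $|b(y)|\le1$ for all $b\in B$, then $e\pm y\in C$. By normality, $\sup_{b\in B}|b(\cdot)|$ is therefore an equivalent norm. So there are $\varepsilon>0$ and $b_n\in B$ with $|b_n(W\delta_n)|\ge2\varepsilon$.

Apply Lemma 2.3(c) to the measures $b_nW$, and define $R:Y\to\ell_\infty(M)$ by $Ry:=(b_n(y))_{n\in M}$. On $\ell_\infty(M)$, the operator $RW$ is within $\varepsilon$ of a diagonal operator whose entries have modulus at least $2\varepsilon$. It is thus invertible, and $R$ has a bounded right inverse $S$. Put
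$$A:=\Big\{y:\inf_{n\in M}b_n(y)=0\Big\}.$$
Then $A+C=\{y:Ry\ge0\}$. Since $\inf_nb_n(c)>0$ for $c\in\operatorname{int}C$, the set $A$ is a front. Also $h(b_n)=0$ for $n\in M$.

Let $F$ be regular at $x_0$ with $F(x_0)=A$, and choose $x_n^*\in\partial F_{b_n}(x_0)$. With $\bar y$ as in Definition 2.1, we have $x_n^*(x-x_0)\le\|R\bar y\|$ on a neighborhood of $x_0$ independent of $n$. Hence $Tx:=S\big((x_n^*(x))_{n\in M}\big)$ is continuous, and $b_nT=x_n^*$. For $(x,y)\in\operatorname{Gr}F$, the point $y-T(x-x_0)$ lies in $A+C$, and so it lies outside $A-\operatorname{int}C$. Thus $T\in\partial^wF(x_0)$.

The points $a_n:=S(\mathbf 1-\delta_n)$, $n\in M$, belong to $A$. So does $\frac12(a_n+a_k-e)$ for $n\neq k$. A functional $b\in N(a_n)\cap N(a_k)$ would take the value $h(b)-\frac12$ at that point, which is impossible. So the sets $N(a_n)$ are pairwise disjoint, and $A$ has no cover. □

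## 4 Properties of Weak Subgradients

We now settle the corresponding questions for scalarization, composition and addition.

**Theorem 4.1** *Let $A$ be a front, and consider the following statements.*

(i) *For every envelope $D$ of $A$, there is a linearly independent cover of $A$ whose members are tight for $D$.*

(ii) *For every $X$, every $C$-convex $F:X\rightrightarrows Y$ with $F(x_0)=A$ and every $T\in\partial^wF(x_0)$, there is a linearly independent cover $I$ of $A$ with $bT\in\partial F_b(x_0)$ for all $b\in I$.*

(iii) *For all $X$, $Z$ and $\Lambda\in L(Z,X)$, and every $F$ regular at $x_0=\Lambda z_0$ with $F(x_0)=A$,*
$$\{T\Lambda:T\in\partial^wF(x_0)\}=\partial^w(F\circ\Lambda)(z_0)\cap\{S\Lambda:S\in L(X,Y)\}.$$

*Then* (i)⇒(ii)⇒(iii). *If $Y$ does not contain $\ell_\infty$, the three statements are equivalent.*

The intersection in (iii) only discards operators that do not factor through $\Lambda$. It discards nothing when $\Lambda$ is the inclusion of a complemented subspace.

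*Proof* For (i)⇒(ii), apply (i) to the envelope $D_T$ of Lemma 3.1(b).

Assume (ii). The inclusion "$\subset$" in (iii) follows from Definition 3.1. Let $S\Lambda\in\partial^w(F\circ\Lambda)(z_0)$. Apply (ii) to $F\circ\Lambda$ and use Lemma 2.2. We obtain a linearly independent cover $I$ and functionals $x_b^*\in\partial F_b(x_0)$ with $x_b^*\Lambda=bS\Lambda$ for $b\in I$. With $y_b$ as in (1), put
$$T:=S+\sum_{b\in I}(x_b^*-bS)(\cdot)\,y_b.$$
Then $T\Lambda=S\Lambda$, and $bT=x_b^*$ for $b\in I$. By Lemma 3.1(a), $T\in\partial^wF(x_0)$.

Now assume (iii), suppose that $Y$ does not contain $\ell_\infty$, and let $D$ be an envelope. Let $\Omega=\Omega'$ be the disjoint union of a set $\Omega_0$ indexing the functionals tight for $D$ and a set $\Omega_1$ indexing $H(A)$. Let $\Phi$ be the test mapping. Let $\Lambda$ be the inclusion of
$$Z:=\{x\in\ell_\infty(\Omega):x=0\text{ on }\Omega_0\}.$$
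For $\omega\in\Omega_0$, $z\in Z$ and $y\in\Phi(z)$, we have $b_\omega(y)\ge h(b_\omega)$. Lemmas 2.1 and 3.1(a) give $0\in\partial^w(\Phi\circ\Lambda)(0)$. By (iii), some $T\in\partial^w\Phi(0)$ vanishes on $Z$.

Take the measures $\mu_a$ of Lemma 3.3(d) and the set $P$ of Lemma 3.2. Since $\mu_a=\mu_aJT$ vanishes on $Z$, its support lies in $\overline{\Omega_0}$. So for each $a\in A$ there is $p\in P\cap\Sigma_a\cap\overline{\Omega_0}$, and $b_p\in N(a)$.

For every $\varepsilon>0$, the point $p$ lies in the closure of $\Omega_0\cap\Omega(a,\varepsilon)$. On that set,
$$b_\omega(d)\ge h(b_\omega)>b_\omega(a)-\varepsilon,\qquad\forall d\in D.$$
Hence $b_p(d)\ge b_p(a)$ for all $d\in D$, and $b_p$ is tight. The functionals obtained in this way form the cover required in (i). □

For sums, the two values need not be covered by the same hyperplanes.

**Theorem 4.2** *Let $A_1$ and $A_2$ be fronts, and consider the following statements.*

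(i) *For every envelope $D$ of $A_1+A_2$, there are covers $I_1$ of $A_1$ and $I_2$ of $A_2$ such that the set $I_1\cup I_2$ is linearly independent and every member of $I_1\cap I_2$ is tight for $D$.*

(ii) *For every $X$ and all $F_1,F_2:X\rightrightarrows Y$ regular at $x_0$ with $F_i(x_0)=A_i$,*
$$\partial^w(F_1+F_2)(x_0)\subset\partial^wF_1(x_0)+\partial^wF_2(x_0).$$

*Then* (i)⇒(ii). *If $Y$ does not contain $\ell_\infty$, the two statements are equivalent.*

*Proof* Assume (i), and let $T\in\partial^w(F_1+F_2)(x_0)$. Choose $I_1$ and $I_2$ for the envelope $D_T$.

For $b\in I_1\cap I_2$ we have $(F_1+F_2)_b=(F_1)_b+(F_2)_b$. By tightness and Lemma 2.2, $bT=x_{1,b}^*+x_{2,b}^*$ with $x_{i,b}^*\in\partial(F_i)_b(x_0)$. For the remaining $b\in I_i$, choose $x_{i,b}^*\in\partial(F_i)_b(x_0)$ arbitrarily. By (1), there is $T_1$ with
$$bT_1=x_{1,b}^*\quad(b\in I_1),\qquad bT_1=bT-x_{2,b}^*\quad(b\in I_2\setminus I_1).$$
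Then $b(T-T_1)=x_{2,b}^*$ for all $b\in I_2$. Lemma 3.1(a) gives $T_1\in\partial^wF_1(x_0)$ and $T-T_1\in\partial^wF_2(x_0)$.

Conversely, assume (ii), suppose that $Y$ does not contain $\ell_\infty$, and let $D$ be an envelope of $A_1+A_2$. Write $h_i(b):=\inf_{A_i}b$. Let $\Omega$ be the disjoint union of three sets: $\Omega_0$ indexes the functionals tight for $D$, and $\Omega_i$ indexes $H(A_i)$ for $i=1,2$. Tight functionals belong to $H(A_1)\cap H(A_2)$. We may therefore form the test mapping $\Phi_i$ of $(A_i,\Omega_0\cup\Omega_i)$, with associated sets $\Omega^i(a,\varepsilon)$ and $\Sigma_a^i$. Put
$$F_1(x):=\Phi_1(x),\qquad F_2(x):=\Phi_2(-x).$$
For $\omega\in\Omega_0$ and $y_i\in F_i(x)$,
$$b_\omega(y_1)\ge h_1(b_\omega)+x(\omega),\qquad b_\omega(y_2)\ge h_2(b_\omega)-x(\omega).$$
Adding these inequalities and using Lemmas 2.1 and 3.1(a), we get $0\in\partial^w(F_1+F_2)(0)$. By (ii), there is $T\in\partial^wF_1(0)$ with $-T\in\partial^wF_2(0)$. Equivalently, $T\in\partial^w\Phi_1(0)\cap\partial^w\Phi_2(0)$.

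Let $P$ be given by Lemma 3.2, and put
$$I_i:=\{b_p:p\in P\cap\Sigma_a^i\text{ for some }a\in A_i\}.$$
By Lemma 3.3, $I_i$ is a cover of $A_i$. The set $I_1\cup I_2$ is linearly independent.

The map $p\mapsto b_p$ is injective on $P$. So a member of $I_1\cap I_2$ equals $b_p$ for some $p\in\Sigma^1_{a_1}\cap\Sigma^2_{a_2}$. For every $\varepsilon>0$, this $p$ lies in the closure of $\Omega^1(a_1,\varepsilon)\cap\Omega^2(a_2,\varepsilon)$, which is a subset of $\Omega_0$. On that subset,
$$b_\omega(d)\ge h_1(b_\omega)+h_2(b_\omega)>b_\omega(a_1+a_2)-2\varepsilon,\qquad\forall d\in D.$$
Hence $b_p(d)\ge b_p(a_1+a_2)$ for all $d\in D$, and $b_p$ is tight. □

These criteria give explicit rules, with no restriction on $Y$.

**Corollary 4.1** *Suppose that a front $A$ is either*

(a) *a union $A'\cup A''$ with $A'-C$ and $A''-C$ convex, or*

(b) *a finite union of convex sets whose affine hulls are closed hyperplanes with linearly independent normals.*

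*Then every mapping regular at $x_0$ with value $A$ has a weak subgradient there, and all three statements of Theorem 4.1 hold. The sum rule of Theorem 4.2(ii) holds whenever $A_1+A_2=A$.*

*Proof* Given an envelope, Lemma 2.1 supplies for each nonempty piece a tight functional that is constant on that piece. These functionals form a cover $I$. In case (a), $I$ has at most two elements, and two distinct points of $B$ are linearly independent. In case (b), $I$ consists of multiples of the given normals. Thus Theorem 4.1(i) holds, and existence follows from Lemma 2.2 and Proposition 3.1.

A functional is minimized over $A_1+A_2$ at $a_1+a_2$ exactly when it is minimized over each $A_i$ at $a_i$. So Theorem 4.2(i) holds with $I_1=I_2=I$. □

*Remark 4.1* Statement (ii) of Theorem 4.1 extends the scalarization in [11, Theorem 4.1], where $F(x_0)-C$ is convex and one functional suffices. Two pieces cannot be replaced by three in Corollary 4.1(a). Indeed, let $F$ be as in Example 3.2 and $f(x):=|x|e$. Lemma 3.1(a) gives $0\in\partial^w(F+f)(0)$, whereas $\partial^wF(0)=\emptyset$.

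*Example 4.1* The chain rule is strictly more demanding than existence. Let $Y=\mathbb R^3$, $C=\mathbb R^3_+$ and $A=\{(s,1/s,0):s>0\}$. This front is covered by the plane $y_3=0$, so Theorem 3.1(ii) holds. The set $D:=\{y:y_1>0,\ y_1y_2\ge1\}$ is an envelope. A functional tight for $D$ does not involve $y_3$, and so it belongs to at most one $N(a)$. By Theorem 4.1, the chain rule fails at this value.

The last result concerns a single mapping rather than a class. Its values are infimal sets of the kind used in conjugate duality [21]. No convexity or continuity is assumed of the mapping. We write $\operatorname{WMin}E:=\{y\in E:E\cap(y-\operatorname{int}C)=\emptyset\}$.

**Theorem 4.3** *Let $Y$ be a Banach space, let $C$ be normal, and let $K\subset X$ be nonempty and convex. For $x\in K$, let $E(x)=E(x)+C$ be a nonempty closed set contained in a translate of $C$. Put $F(x):=\operatorname{WMin}E(x)$ on $K$, and $F(x):=\emptyset$ elsewhere.*

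*Then $\partial^wF(x)\ne\emptyset$ for all $x\in K$ if and only if $F(x)=A+f(x)$ on $K$ for some set $A$ and some $f:K\to Y$ with the following property: for each $x\in K$ there is $T\in L(X,Y)$ such that*
$$f(z)-f(x)-T(z-x)\in C,\qquad\forall z\in K.\tag{5}$$
*In particular, $f$ is then $C$-convex.*

*Proof* Sufficiency holds because $A-A$ misses $-\operatorname{int}C$.

For necessity, note that $\{t:y+te\in E(x)\}$ is a closed half-line bounded below, whose endpoint gives a point of $F(x)$. Hence $E(x)=F(x)+\mathbb R_+e$ and $Y\setminus E(x)=F(x)-\operatorname{int}C$. Any choice of $T_x\in\partial^wF(x)$ therefore satisfies
$$E(z)\subset E(x)+T_x(z-x),\qquad\forall x,z\in K.\tag{6}$$
Also, $E(x)+v\subset E(x)$ implies $v\in C$. This follows by iteration, since $E(x)$ lies in a translate of the closed cone $C$.

Fix $x,z\in K$, and put $g(t):=T_{x+t(z-x)}(z-x)$ for $t\in[0,1]$. Using (6) in both directions between two points of the segment gives $g(t')-g(t)\in C$ for $t<t'$. Let $s_n$ and $S_n$ be the left and right Riemann sums of $g$ with $2^n$ equal steps. In the order of $Y$,
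$$s_n\le s_{n+1}\le S_{n+1}\le S_n,\qquad S_n-s_n=2^{-n}\big(g(1)-g(0)\big).$$
By normality and completeness, both sequences converge to one vector $v$.

Repeated use of (6) gives $E(z)-s_n\subset E(x)$ and $E(x)+S_n\subset E(z)$. Since the sets are closed, $E(z)=E(x)+v$. Thus all the sets $E(x)$ are translates $E_0+f(x)$ of one of them, and we take $A:=\operatorname{WMin}E_0$. Now (6) gives
$$E_0+f(z)-f(x)-T_x(z-x)\subset E_0,$$
which implies (5). Averaging (5) over the endpoints of a segment through $x$ shows that $f$ is $C$-convex. □

## 5 Conclusions

For image spaces not containing $\ell_\infty$, we have determined the values at which all regular cone-convex mappings have a Chen–Jahn weak subgradient. They are the fronts covered by finitely many supporting hyperplanes with linearly independent positive normals. In the same setting, Theorems 4.1 and 4.2 give exact conditions for the linear chain rule and the sum rule. Their necessity is proved with domain spaces of the form $\ell_\infty(\Omega)$.

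Two questions are not settled here. One is the least possible $n(m)$ in Theorem 3.2. The other is a geometric description of the admissible values when $Y$ contains $\ell_\infty$.
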